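# A Short Proof of the Convex Hull Theorem for Non-Intersecting Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $\mathcal F\subseteq\mathbb R^n$, let $\overline{\mathcal C}(\mathcal F)$ be the closed convex hull of the points $(x,xx^T)$ with $x\in\mathcal F$. Suppose that $\mathcal G$ is cut out of $\mathcal F$ by a quadratic inequality whose Hessian is nonzero and whose zero set lies in $\mathcal F$. Joyce and Yang proved that $\overline{\mathcal C}(\mathcal G)$ is then cut out of $\overline{\mathcal C}(\mathcal F)$ by the linearized inequality. We give a short, self-contained proof of their theorem. It consists of a separating hyperplane, an average over $2n$ explicit points, and one lemma about the two roots of a univariate quadratic. It uses no asymptotic cones, no Sturm–Zhang decomposition and no S-lemma. The same argument covers any finite or infinite family of constraints with nonzero Hessians whose zero sets all lie in the resulting feasible set.

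**Keywords:** Convex hull, Non-intersecting constraints, Nonnegative quadratic functions, Semidefinite programming, Quadratically constrained quadratic programming

## 1 Introduction

The lifted closed convex hull of a set $\mathcal F\subseteq\mathbb R^n$ is

$$\overline{\mathcal C}(\mathcal F):=\overline{\operatorname{conv}}\,\{(x,xx^T)\mid x\in\mathcal F\}.$$

Any quadratic function has the same infimum over $\mathcal F$ as its linearization has over $\overline{\mathcal C}(\mathcal F)$. A description of this hull therefore convexifies all quadratic programs over $\mathcal F$ at once, and it is natural to ask how the description changes when a constraint is added. Throughout the paper,

- $\mathcal F$ is a subset of $\mathbb R^n$;
- $h(x):=x^TWx+2w^Tx+\omega$ with $W$ symmetric, and $\mathcal H:=\{x\mid h(x)\le0\}$;
- $\mathcal G:=\mathcal F\cap\mathcal H$ and $\mathcal L(\mathcal H):=\{(x,X)\mid W\bullet X+2w^Tx+\omega\le0\}$.

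The main theorem of Joyce and Yang [5, Theorem 1] states that

$$\overline{\mathcal C}(\mathcal G)=\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H)\tag{1}$$

under two hypotheses.

**Assumption 1** (nonzero). $W\neq0$.

**Assumption 2** (non-intersecting). Every zero of $h$ belongs to $\mathcal F$.

They also take $\mathcal F$ to be nonempty and closed, and $\mathcal H$ to be nonempty and proper. These conventions are not needed here.

For bounded, quadratically defined $\mathcal F$ with ellipsoidal hollows, (1) is due to Yang, Anstreicher and Burer [12]. Most of the work in [5] goes into unbounded sets. That proof determines the asymptotic cone of a quadric and describes the points added by closing the convex hull, building on two results of Dickinson, Eichfelder and Povh [4]. It then treats the boundary of $\mathcal L(\mathcal H)$ with the rank-one decomposition of Sturm and Zhang [10], and the interior with a separate convex combination and a limit.

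Related results concern rank-one generated cones and exact semidefinite relaxations. Argue, Kılınç-Karzan and Wang [1] give conditions for a cone to be rank-one generated. Arima, Kim and Kojima [2] generalize the case $\mathcal F=\mathbb R^n$ of [5] using facial reduction, and some of their conditions admit infinitely many constraints. Kojima, Kim and Arima [7] show that exactness of a solvable relaxation survives added constraints under a non-intersecting condition in the matrix space.

When $h$ takes both signs, (1) can also be deduced from the S-lemma with equality of Xia, Wang and Sheu [11]. That route transfers the difficulty to [11], and it leaves out the case where $h\ge0$ everywhere.

In this paper, we prove (1) under Assumptions 1 and 2 without any of these results. The idea is to write a point of $\overline{\mathcal C}(\mathcal F)$ as an average of finitely many lifted points that are *not required to lie in $\mathcal F$*. Such an average always exists, so directions at infinity never arise. A Lagrange multiplier then has to work only on a finite set, where it can be chosen as the largest of finitely many ratios. No Slater point is needed, and there is no case distinction by the inertia of $W$ or by whether the linearized constraint is active.

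The ingredients have precedents. The duality with nonnegative quadratics is standard [10], and one of the proofs in [12] also considers one quadratic objective at a time. The points we average over are the symmetric sigma points used in filtering [6]. Lemma 1 is a variant of a result of Nguyen and Sheu [8], by which $\{h=0\}$ can separate a strict sublevel set of a quadratic only if $h$ is affine; we prove the lemma directly. Joining points of opposite sign by a line, and taking an extreme ratio as multiplier, are familiar devices from the literature on Finsler's lemma and the S-lemma, surveyed in [9]. Our contribution is to combine these ingredients into a short proof of (1).

Section 2 records two standard facts and proves the lemma. Section 3 proves the theorem and extends it to families of constraints. Section 4 gives two further examples, and Section 5 concludes.

**Notation:** $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, and $Q\bullet X:=\operatorname{tr}(QX)$. A *quadratic* is a polynomial of degree at most two on $\mathbb R^n$. The *linearization* of $f(x)=x^TQx+2c^Tx+\gamma$, where $Q\in\mathcal S^n$, is $\hat f(x,X):=Q\bullet X+2c^Tx+\gamma$. Thus $\hat f(x,xx^T)=f(x)$ and $\mathcal L(\mathcal H)=\{\hat h\le0\}$.

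## 2 Nonnegative quadratics

Every affine function on $\mathbb R^n\times\mathcal S^n$ is the linearization of a quadratic. For any $S\subseteq\mathbb R^n$, the separation of a point from a closed convex set therefore gives

$$(x,X)\in\overline{\mathcal C}(S)\iff \hat f(x,X)\ge0\ \text{ for every quadratic $f$ that is nonnegative on $S$.}\tag{2}$$

Taking $f(y)=(v^T(y-x))^2$ with $v\in\mathbb R^n$ shows that every $(x,X)\in\overline{\mathcal C}(S)$ satisfies $X\succeq xx^T$.

Whenever $X\succeq xx^T$, we can write $X-xx^T=\sum_{i=1}^n v_iv_i^T$, with zero vectors allowed. Let $p_1,\dots,p_{2n}$ be the points $x\pm\sqrt n\,v_i$. The terms linear in $v_i$ cancel in pairs, so

$$(x,X)=\frac1{2n}\sum_{j=1}^{2n}(p_j,p_jp_j^T).\tag{3}$$

Beyond these two facts, we need only the following lemma.

**Lemma 1.** *Suppose that $W\ne0$, and let $g$ be a quadratic that is nonnegative on $\{h=0\}$. If $g(b)=0$ at some point $b$ with $h(b)>0$, then $g$ is nonnegative on $\mathcal H$.*

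*Proof.* We must show that $g(a)\ge0$ when $h(a)<0$. Put $d:=a-b$. Since $W\neq0$, the points $a$ with $d^TWd\ne0$ are dense in the open set $\{h<0\}$. By continuity of $g$, we may assume that $d^TWd\neq0$. For $t\ne0$,

$$\begin{aligned}
t^2\,h(b+d/t)&=h(b)\,t^2+(\nabla h(b)^Td)\,t+d^TWd=:\varphi(t),\\
t^2\,g(b+d/t)&=(\nabla g(b)^Td)\,t+\tfrac12\,d^T(\nabla^2g)\,d=:\psi(t).
\end{aligned}$$

The polynomial $\varphi$ has a positive leading coefficient and $\varphi(1)=h(a)<0$, so it has roots $t_1<1<t_2$. Neither root is zero, because $\varphi(0)=d^TWd\ne0$. Hence $h(b+d/t_i)=0$, and so $\psi(t_i)\ge0$ for $i=1,2$. Since $\psi$ is affine, $g(a)=\psi(1)\ge0$. □

## 3 The closed convex hull theorem

**Theorem 1** (Joyce and Yang [5]). *If Assumptions 1 and 2 hold, then $\overline{\mathcal C}(\mathcal G)=\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H)$.*

*Proof.* The right side is closed and convex and contains $(y,yy^T)$ for every $y\in\mathcal G$. It therefore contains the left side.

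Suppose that $(x,X)$ belongs to the right side but not to the left. By (2), there is a quadratic $f$ with $f\ge0$ on $\mathcal G$ and $\hat f(x,X)<0$. Since $(x,X)\in\overline{\mathcal C}(\mathcal F)$, (2) also gives a point $p_0\in\mathcal F$ with $f(p_0)<0$. This point is not in $\mathcal G$, so $h(p_0)>0$. By Assumption 2, $\{h=0\}\subseteq\mathcal G$, so $f\ge0$ on $\{h=0\}$.

Take $p_1,\dots,p_{2n}$ as in (3), and set

$$\lambda:=\max\left\{-\frac{f(p_j)}{h(p_j)}\ \middle|\ 0\le j\le 2n,\ h(p_j)>0\right\},\qquad g:=f+\lambda h.$$

The index $j=0$ shows that $\lambda$ is well defined and positive. By the choice of $\lambda$, we have $g(p_j)\ge0$ whenever $h(p_j)>0$, with equality at a maximizing point $b$. Moreover, $g=f\ge0$ on $\{h=0\}$. Lemma 1 thus gives $g(p_j)\ge0$ when $h(p_j)\le0$ as well. By (3),

$$0\le\frac1{2n}\sum_{j=1}^{2n}g(p_j)=\hat f(x,X)+\lambda\,\hat h(x,X)<0,$$

a contradiction. □

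Assumption 1 was used only to keep the roots of $\varphi$ away from zero. A zero root would correspond to the point at infinity on the line through $a$ and $b$. The counterexample of Joyce and Yang shows that both the lemma and the theorem can fail without this assumption.

**Example 1** ([5, Example 1]). Take $\mathcal F=[-2,\infty)$ and $h(x)=x-1$, so that $\mathcal G=[-2,1]$ and Assumption 2 holds. Lemma 1 fails for $g(x)=(x-1)(2-x)$ and $b=2$, since $g(0)<0$. The point $(0,3)=\frac34(-1,1)+\frac14(3,9)$ lies in $\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H)$. However, it violates the inequality $2-x-X\ge0$, which is valid on $\overline{\mathcal C}(\mathcal G)$.

The proof of Theorem 1 only needs one constraint that $p_0$ violates, so several constraints can be handled without induction. Let $(h_k)_{k\in K}$ be a finite or infinite family of quadratics, and put

$$\mathcal H':=\{x\mid h_k(x)\le0\ \ \forall k\in K\},\qquad \mathcal L(\mathcal H'):=\{(x,X)\mid \hat h_k(x,X)\le0\ \ \forall k\in K\}.$$

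For finite $K$, the next two statements recover Corollaries 2–4 of [5].

**Corollary 1.** *Suppose that every $h_k$ has a nonzero Hessian and satisfies $\{h_k=0\}\subseteq\mathcal F\cap\mathcal H'$. Then*

$$\overline{\mathcal C}(\mathcal F\cap\mathcal H')=\overline{\mathcal C}(\mathcal F)\cap\overline{\mathcal C}(\mathcal H')=\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H').$$

*Proof.* Each set is contained in the next. Suppose that $(x,X)$ lies in the third but not in the first. As before, (2) gives a quadratic $f\ge0$ on $\mathcal F\cap\mathcal H'$ with $\hat f(x,X)<0$, and a point $p_0\in\mathcal F$ with $f(p_0)<0$. Then $h_k(p_0)>0$ for some $k\in K$. For this $k$, we have $f\ge0$ on $\{h_k=0\}$ and $\hat h_k(x,X)\le0$. The last paragraph of the proof of Theorem 1, with $h=h_k$, gives a contradiction. □

**Corollary 2.** *Suppose that every $h_k$ has a nonzero Hessian and satisfies $\{h_k=0\}\subseteq\mathcal H'$. Then the Shor relaxation of $\mathcal H'$ equals its lifted closed convex hull:*

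$$\overline{\mathcal C}(\mathcal H')=\{(x,X)\mid X\succeq xx^T,\ \hat h_k(x,X)\le0\ \ \forall k\in K\}.$$

*Proof.* By (2) and (3), $\overline{\mathcal C}(\mathbb R^n)=\{(x,X)\mid X\succeq xx^T\}$. Apply Corollary 1 with $\mathcal F=\mathbb R^n$. □

## 4 Examples

The first example of this section replaces the three parallel lines of [5, Example 3] by infinitely many parallel hyperplanes.

**Example 2.** Fix $u\in\mathbb R^n\setminus\{0\}$, and let $h_k(x):=-(u^Tx-k)(u^Tx-k-1)$ for $k\in\mathbb Z$. Then $\mathcal H'=\{x\mid u^Tx\in\mathbb Z\}$, and this set contains the zeros of every $h_k$. Corollary 2 gives

$$\overline{\mathcal C}(\mathcal H')=\{(x,X)\mid X\succeq xx^T,\ \ u^TXu-(2k+1)\,u^Tx+k(k+1)\ge0\ \ \forall k\in\mathbb Z\}.$$

The linear constraints are split inequalities of the kind studied by Burer and Letchford [3].

The second example shows that Lemma 1 also yields the nonzero-Hessian case of the S-lemma with equality [11].

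**Example 3.** Suppose that $W\ne0$, that $h$ takes both signs, and that a quadratic $f$ is nonnegative on $\{h=0\}$. For $h(a)<0<h(b)$, Lemma 1 applied to $g=f-\frac{f(b)}{h(b)}h$ gives

$$\frac{f(a)}{h(a)}\le\frac{f(b)}{h(b)}.$$

Choose $\mu\in\mathbb R$ between the supremum of the left side and the infimum of the right side. Then $f-\mu h\ge0$ on $\mathbb R^n$.

## 5 Conclusion

Under the nonzero and non-intersecting assumptions, identity (1) follows from separation, the average (3) and Lemma 1. The argument treats bounded and unbounded sets alike, and it applies to infinite families that satisfy the hypotheses of Corollary 1.

The proof needs the whole zero set of $h$ to lie in $\mathcal F$, because Lemma 1 uses both points where a line meets that set. It therefore does not reach the set $\{x\in\mathbb R^2\mid x\ge0,\ x_1x_2\le1\}$ raised at the end of [5]. Zhang, Ouyang and Yang [13] have since described the lifted hull of that set by classifying its extreme nonnegative quadratics.
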